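# A Short Proof of a Corrected Theorem on Generalized Lowest Rank Solutions to a Linear Semi-definite Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Sim (2013) states that the minimizers of certain concave approximations to a generalized rank minimization problem are bounded, and cluster only at lowest rank solutions. Both assertions are false under the stated hypotheses, and the first fails even for the log-det penalty. We give a short proof of a corrected theorem, based on one inequality. If the penalty is also bounded in its parameter at each positive argument, then the assertion on cluster points holds, and the minimizers are bounded exactly when their $r$th largest block eigenvalue stays away from zero, where $r$ is the lowest rank. Under the same assumption, we find a growth condition on the penalty that is necessary and sufficient for the whole conclusion to hold on every instance.

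**Keywords.** Rank minimization; Concave penalty; Log-det heuristic.

## 1 Introduction

A common way to look for a low rank matrix in a convex set is to replace the rank by a concave function of the eigenvalues, as in the log-det heuristic [2]. Sim [7] considers a general family of such penalties $f^\alpha$ for minimizing the sum of the ranks of the diagonal blocks of a positive semi-definite matrix, subject to linear equations. The main result, [7, Theorem 2.1], asserts that the penalized minimizers form a bounded set, and that their cluster points as $\alpha\to0^+$ solve the rank problem.

That statement cannot be proved as it stands, since Examples 2.1 and 2.2 below refute its two assertions. In this note, we prove the same conclusion, for all instances, after strengthening two hypotheses on $f^\alpha$. The first change is used tacitly in the proof in [7], and holds for both penalties proposed there. Given the first, the second is necessary.

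The argument in [7] sorts the eigenvalue indices of each block into six classes. We instead put all the eigenvalues in one decreasing list and truncate the objective. If $r$ is the lowest rank, keeping $r+1$ terms identifies the cluster points, and keeping $r$ terms decides boundedness. No extreme points or concavity of matrix functions are needed for this. One textbook fact, the polynomial growth of semi-algebraic functions, is used in the last step.

The closest earlier argument is due to Zhao [8, Theorem 2.6], who treats cluster points for one particular penalty on a compact set. Comparing with a lowest rank solution and discarding the small terms is the device used there, and our treatment of cluster points adapts it. Krämer [4, Theorem 2.4] shows that limits of log-det minimizers over an affine set have lowest rank, when they exist. He also observes [4, Proposition 1.3] that the $r$th singular value can tend to zero along a divergent feasible sequence, which is the phenomenon behind Example 2.1. Convergence for bounded concave penalties in matrix recovery is studied in [5].

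Section 2 contains the corrected theorem, the counterexamples and the necessity results. Section 3 treats vector cardinality minimization, and Section 4 concludes.

### 1.1 Notations and Definitions

We write $S^n$ for the real symmetric $n\times n$ matrices and $S^n_+$ for the positive semi-definite ones. The diagonal of $X$ is $\mathrm{diag}(X)$, and $\mathrm{Diag}(x)$ is the diagonal matrix with diagonal $x$.

Fix block sizes $n_1+\dots+n_N=n$, and let $X_{11},\dots,X_{NN}$ be the diagonal blocks of $X\in S^n_+$. List the eigenvalues of all these blocks together, with multiplicity, as
$$\mu_1(X)\ge\dots\ge\mu_n(X)\ge0,$$
and put $\mu_{n+1}(X)=0$. Each $\mu_j$ is continuous, and $\sum_k\mathrm{rank}(X_{kk})$ is the number of positive $\mu_j(X)$. The Frobenius norm satisfies
$$\|X\|_F\le \mathrm{Tr}(X)\le n\,\mu_1(X). \tag{1}$$

## 2 Main Results

Given $A_i\in S^n$ and $b_i\in\Re$, let
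$$\mathcal C=\{X\in S^n_+\mid \mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m\}.$$
As in [7], we assume $\mathcal C\ne\emptyset$ and $0\notin\mathcal C$. The generalized lowest rank problem is
$$\min_{X\in\mathcal C}\ \sum_{k=1}^N\mathrm{rank}(X_{kk}). \tag{2}$$
Its objective takes positive integer values, so it has an optimal solution $X^*$, with value $r\ge1$. Thus $\mu_r>0$ on $\mathcal C$, and $X\in\mathcal C$ is optimal if and only if $\mu_{r+1}(X)=0$. Put $M=\mu_1(X^*)>0$.

Throughout, $f^\alpha(x)$ is a real function, continuous in $(\alpha,x)\in(0,1]\times\Re_+$ and strictly concave in $x$. In our notation, the approximating problem of [7] is
$$\min_{X\in\mathcal C}\ \sum_{j=1}^n f^\alpha(\mu_j(X)). \tag{3}$$
The hypotheses of [7] are the following.

- **(a)** Each $f^\alpha$ is bounded below and tends to $\infty$ at $\infty$.
- **(b)** As $\alpha\to0^+$, $f^\alpha(x)$ tends to $-\infty$ for $x=0$, but for no $x>0$.
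- **(c)** $f^\alpha(t)\to\infty$ as $(\alpha,t)\to(0^+,\infty)$.
- **(d)** If $0\le h(\alpha)\to0$ as $\alpha\to0^+$, then $f^\alpha(h(\alpha))-f^\alpha(0)\not\to-\infty$.

In [7], (c) is phrased along functions $t=g(\alpha)\to\infty$. This is equivalent: given a sequence $(\alpha_l,t_l)\to(0^+,\infty)$, pass to distinct $\alpha_l$, and set $g(\alpha_l)=t_l$ and $g(\alpha)=1/\alpha$ elsewhere.

A concave function that is bounded below on $\Re_+$ is nondecreasing. Hence (a) makes each $f^\alpha$ nondecreasing, and (d) is redundant.

We use the following stronger forms of (b) and (c).

- **(b′)** $f^\alpha(0)\to-\infty$ as $\alpha\to0^+$, and $\sup_{0<\alpha\le1}|f^\alpha(x)|<\infty$ for each $x>0$.
- **(c′)** For all integers $p,q\ge0$, we have $f^\alpha(t)+qf^\alpha(t^{-p})\to\infty$ as $(\alpha,t)\to(0^+,\infty)$.

Everything follows from the next inequality.

**Proposition 2.1** *Assume (a). Then (3) has an optimal solution. If $X^*_\alpha$ is any such solution and $\mu_j^\alpha=\mu_j(X^*_\alpha)$, then*
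$$\sum_{j=1}^{s}f^\alpha(\mu_j^\alpha)\le rf^\alpha(M)+(s-r)f^\alpha(0),\qquad r\le s\le n. \tag{4}$$

**Proof:** The objective of (3) is continuous and at least $f^\alpha(\mu_1(X))+(n-1)f^\alpha(0)$. By (a) and (1), it attains its minimum on the closed set $\mathcal C$. Comparing $X^*_\alpha$ with $X^*$ gives (4) for $s=n$. The other cases follow because each discarded term is at least $f^\alpha(0)$. **QED**

**Theorem 2.1** *Assume (a), (b′) and (c), and choose any optimal solution $X^*_\alpha$ to (3) for each $\alpha\in(0,1]$.*

*(i) As $\alpha\to0^+$, we have $\mu^\alpha_{r+1}\to0$, and all cluster points of $X^*_\alpha$ solve (2).*

*(ii) The set $\{X^*_\alpha\mid0<\alpha\le1\}$ is bounded if and only if $\liminf_{\alpha\to0^+}\mu_r^\alpha>0$.*

*(iii) If (c′) holds, then this set is bounded.*

Part (iii) uses the following fact [1, Proposition 2.6.2]: if $\varphi$ is a continuous semi-algebraic function on a closed semi-algebraic set, then $|\varphi(x)|\le c(1+\|x\|^2)^d$ on that set, for some constant $c$ and integer $d\ge0$.

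**Proof:** By (b′), $K=r\sup_\alpha f^\alpha(M)$ is finite. Also, for any sequences $\alpha_l\in(0,1]$ and $x_l\ge0$,
$$f^{\alpha_l}(x_l)\to-\infty\quad\text{implies}\quad x_l\to0, \tag{5}$$
since $x_l\ge\delta>0$ gives $f^{\alpha_l}(x_l)\ge\inf_\alpha f^\alpha(\delta)>-\infty$.

(i) We may assume $r<n$. Taking $s=r+1$ in (4) gives
$$(r+1)f^\alpha(\mu^\alpha_{r+1})\le K+f^\alpha(0)\to-\infty.$$
By (5), $\mu_{r+1}^\alpha\to0$. Any cluster point therefore lies in $\mathcal C$ and has $\mu_{r+1}=0$, so it solves (2).

(ii) If the set is bounded, its closure is a compact subset of $\mathcal C$, on which $\mu_r$ has a positive minimum.

Suppose it is unbounded. By (1), there is a sequence $\alpha_l\to\bar\alpha\in[0,1]$ with $t_l:=\mu_1^{\alpha_l}\to\infty$. Taking $s=r$ in (4) gives
$$f^{\alpha_l}(t_l)+(r-1)f^{\alpha_l}(\mu_r^{\alpha_l})\le K. \tag{6}$$
If $\bar\alpha>0$, monotonicity and continuity give $f^{\bar\alpha}(T)+(r-1)f^{\bar\alpha}(0)\le K$ for every $T\ge 0$, contrary to (a). So $\bar\alpha=0$. By (c), the first term of (6) tends to $\infty$. The second then tends to $-\infty$, and $\mu_r^{\alpha_l}\to0$ by (5).

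(iii) The function $1/\mu_r$ is continuous on $\mathcal C$. It is semi-algebraic because the $\mu_j(X)$ are the ordered roots of $\prod_k\det(\tau I-X_{kk})$. By the quoted fact and (1), we have $\mu_r(X)\ge\mu_1(X)^{-p}$, with $p=2d+1$, whenever $X\in\mathcal C$ and $\mu_1(X)$ is large. If the set were unbounded, (6) would give
$$f^{\alpha_l}(t_l)+(r-1)f^{\alpha_l}(t_l^{-p})\le K$$
for large $l$, with $(\alpha_l,t_l)\to(0^+,\infty)$. This contradicts (c′). **QED**

A bounded family with only one cluster point converges, so we obtain the following.

**Corollary 2.1** *Assume (a), (b′) and (c), and suppose that (c′) holds or that $\inf_{\mathcal C}\mu_r>0$. If $X^*$ is the only solution to (2), then $X^*_\alpha\to X^*$ as $\alpha\to0^+$.*

### 2.1 Examples of $f^\alpha$

The first two examples show that (a)–(d) imply neither assertion of [7, Theorem 2.1].

**Example 2.1 (Unbounded minimizers).** Let $f^\alpha(x)=\log(x+\alpha)$, which satisfies (a)–(d) and (b′). Take $N=1$, $n=6$, and let $\mathcal C$ consist of the positive semi-definite matrices of the form
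$$X=\begin{pmatrix}x&1\\1&z\end{pmatrix}\oplus\mathrm{Diag}(z,z,z,1-z).$$
Feasibility means $0<z\le1$ and $xz\ge1$. The lowest rank is $4$, attained only at $x=z=1$. Problem (3) amounts to minimizing
$$\det(X+\alpha I)=\big(xz-1+\alpha(x+z)+\alpha^2\big)(z+\alpha)^3(1-z+\alpha).$$
On $\mathcal C$, the three factors are at least $\alpha x$, $x^{-3}$ and $\alpha$, so the determinant is at least $\alpha^2/x^2$. At the feasible point $(x,z)=(1/\alpha,\alpha)$, it equals $8\alpha^3(1+2\alpha^2)\le24\alpha^3$. Every minimizer therefore has
$$x^2\ge\frac1{24\alpha}.$$
Hence $\|X^*_\alpha\|_F\to\infty$ as $\alpha\to0^+$. This also refutes [7, Corollary 2.1], which asserts convergence when (2) has a unique solution.

The proof in [7] infers that the objective tends to $\infty$ because one of its terms does. The gap is that other terms may tend to $-\infty$.

**Example 2.2 (Non-optimal cluster points).** Let $f^\alpha(x)=\log(x+\alpha)+x/\alpha$, which satisfies (a)–(d) but not (b′). Take $N=n=3$, with the constraints $X_{11}+3X_{22}=3$ and $X_{22}=X_{33}$. Then $\mathcal C$ is compact, and the feasible diagonals are $(3-3u,u,u)$ for $0\le u\le1$. Only $u=0$ is optimal for (2).

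The objective of (3) is concave in $u$. Its value at $u=0$ minus its value at $u=1$ is
$$f^\alpha(3)+f^\alpha(0)-2f^\alpha(1)=\frac1\alpha+\log\frac{\alpha(3+\alpha)}{(1+\alpha)^2},$$
which is positive for small $\alpha$. For such $\alpha$, every minimizer has $u=1$. So cluster points exist, and none of them solves (2).

**Example 2.3 (A repair of the log-det penalty).** For fixed $\beta,\varepsilon>0$, let $f^\alpha(x)=\log(\beta x+\alpha)+\varepsilon x$. Properties (a) and (b′) are clear, and (c′) holds because
$$f^\alpha(t)+qf^\alpha(t^{-p})\ge\varepsilon t+(1-pq)\log t+(q+1)\log\beta.$$
Thus the full conclusion of [7, Theorem 2.1] holds on every instance for the objective
$$\sum_{k=1}^N\log\det(\beta X_{kk}+\alpha I)+\varepsilon\,\mathrm{Tr}(X).$$

### 2.2 Necessity of the Assumptions

We first show that (c′) cannot be weakened in Theorem 2.1(iii).

**Proposition 2.2** *Assume (a), (b′) and (c). If (c′) fails, then there is an instance of (2) on which every choice of $\{X^*_\alpha\mid 0<\alpha\le1\}$ is unbounded.*

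**Proof:** There are $p,q$ and $(\alpha_l,t_l)\to(0^+,\infty)$, with $t_l\ge1$, such that $f^{\alpha_l}(t_l)+qf^{\alpha_l}(t_l^{-p})$ is bounded above. By (c), we have $q\ge1$ and $f^{\alpha_l}(t_l^{-p})\to-\infty$.

Take $N=n=p+q+2$. Let $\mathcal C$ consist of those $X\in S^n_+$ for which $X_{12}=1$ and $X_{ij}$ depends only on $i+j$. The $2\times2$ principal minors give
$$X_{11}X_{22}\ge1,\qquad X_{i-1,i-1}X_{i+1,i+1}\ge X_{ii}^2\quad(1<i<n).$$
So all diagonal entries are positive, and $r=n$.

The rank one matrix $(t_l^{\,3-i-j})_{i,j}$ is feasible. Its first diagonal entry is $t_l$, the next $p$ are at most $1$, and the last $q+1$ are at most $t_l^{-p}$. Comparing $X^*_{\alpha_l}$ with it gives
$$nf^{\alpha_l}(\mu_n^{\alpha_l})\le f^{\alpha_l}(t_l)+pf^{\alpha_l}(1)+(q+1)f^{\alpha_l}(t_l^{-p})\to-\infty.$$
By (5), $\mu_r^{\alpha_l}\to0$, and Theorem 2.1(ii) applies. **QED**

The two penalties proposed in [7] are $\log(\beta x+\alpha)$ and $x-1/(x+\alpha)$. Both satisfy (a), (b′) and (c), so Theorem 2.1(i) and (ii) hold for them. Both violate (c′), as is seen with $p=1$, $q=3$ and $t=1/\alpha$. Each therefore has unbounded minimizers on some instance.

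For the assertion on cluster points, (b′) is a convenient sufficient condition. Inequality (4) also yields the exact one, which (b′) implies:

- **(e)** For each integer $q\ge1$ and all $\delta,L>0$, we have $(q+1)f^\alpha(\delta)>qf^\alpha(L)+f^\alpha(0)$ for all sufficiently small $\alpha$.

**Proposition 2.3** *Assume (a). If (e) holds, then so does the conclusion of Theorem 2.1(i). If (e) fails, then on some instance some choice of $X^*_\alpha$ has a cluster point, as $\alpha\to0^+$, that does not solve (2).*

**Proof:** Suppose (e) holds and $r<n$. For each $\delta>0$ and all small $\alpha$, (4) gives
$$(r+1)f^\alpha(\mu^\alpha_{r+1})\le rf^\alpha(M)+f^\alpha(0)<(r+1)f^\alpha(\delta).$$
Hence $\mu^\alpha_{r+1}\to0$, and we conclude as before.

Suppose (e) fails for $q,\delta,L$ along $\alpha_l\to0^+$. Take $N=1$, and let $\mathcal C$ be the segment
$$(1-u)L I_q\oplus u\delta I_{q+1},\qquad0\le u\le1,$$
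which is the intersection of a line with $S_+^{2q+1}$. Only $u=0$ solves (2). The objective of (3) is concave in $u$, and for $\alpha=\alpha_l$ its value at $u=1$ minus its value at $u=0$ is
$$(q+1)f^{\alpha_l}(\delta)-qf^{\alpha_l}(L)-f^{\alpha_l}(0)\le0.$$
So we may choose the minimizer $u=1$ for every $\alpha_l$. **QED**

## 3 A Related Problem

When $N=n$ and all $A_i$ are diagonal, (2) asks for a vector with the fewest nonzero entries in the polyhedron
$$P=\{x\ge0\mid \mathrm{Tr}(A_i\,\mathrm{Diag}(x))=b_i,\ i=1,\dots,m\}=\mathrm{diag}(\mathcal C).$$
In this case, [7, Theorem 3.1] asserts that (3) solves (2) exactly for small $\alpha$. Example 2.2 shows that this also needs a further hypothesis, but neither (c) nor (c′) is required. The use of the finitely many vertices of $P$ follows [3, 6, 7].

**Theorem 3.1** *Let $N=n$ and let all $A_i$ be diagonal. Assume (a), and assume (b′) or, more generally, (e). Then $\{X^*_\alpha\mid0<\alpha\le1\}$ is bounded, and $X^*_\alpha$ solves (2) for all sufficiently small $\alpha$.*

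**Proof:** The vector $\mathrm{diag}(X^*_\alpha)$ minimizes the strictly concave function $\sum_jf^\alpha(x_j)$ over $P$, so it is a vertex of $P$. Hence $\mu_1^\alpha$ and $\mu_{r+1}^\alpha$ take only finitely many values. Boundedness follows from (1). By Proposition 2.3, $\mu^\alpha_{r+1}\to0$, so $\mu^\alpha_{r+1}=0$ for small $\alpha$. **QED**

## 4 Conclusion

The main theorem of [7] is false under (a)–(d), but its whole conclusion holds under (a), (b′) and (c′). The proof applies inequality (4) twice. Among penalties satisfying (a), this inequality proves the assertion on cluster points for every penalty for which it holds on all instances. Among those also satisfying (b′) and (c), it does the same for boundedness. We have not characterized boundedness for penalties that violate (b′).
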